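# CUMULATIVE WEIGHTING WITH PROJECTION: ON A FINITE SPACE, FOUR MOMENTS MAKE IDEALIZED CROSS-ENTROPY GLOBALLY CONVERGENT FROM ALMOST EVERY START

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cumulative weighting optimization converges when it may update an arbitrary distribution, but its implementations project onto a parametric family at every step. We ask which families preserve convergence for every objective function. The setting is a space of $M\ge5$ points with ties broken in a fixed order, exact expectations, and an exponential family through the initial distribution. For the cross-entropy weighting, with any fixed elite fraction and no smoothing, four parameters suffice for every $M$: matching four moments reaches the global optimum in finitely many steps from almost every initial distribution. Three parameters never suffice. Under an explicit general position condition, a family has this property exactly when its marginal polytope is 2-neighborly and inscribed in a convex quadric. In contrast, a nonlinear concave Lipschitz weighting with positive slope at 1 needs all $M-1$ parameters. We also treat sufficiently large finite samples. No running time bound is claimed.

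## 1 INTRODUCTION

A model-based method for global optimization alternates two operations. It shifts probability toward good solutions, and it fits a distribution with few parameters to the result. Lin and Marcus (2013) proposed Cumulative Weighting Optimization (CWO), in which the first operation distorts the cumulative distribution of the objective. The cross-entropy (CE) method of Rubinstein (1999) is a limiting case. Their convergence theorem covers the first operation alone, while their algorithm uses both. We study what survives the fitting step.

Known guarantees either remove the effect of fitting or restrict the objective. Zhang and Mühlenbein (2004) assume an exact fit. Zhang (2004b) uses a factorization matched to the objective, and Zhang (2004a) shows that product models can be trapped at local optima. Hu et al. (2007) obtain global convergence by fitting a reference sequence that does not depend on earlier fits. Costa et al. (2007) slow the update until an optimum is sampled. For Gaussian models, Joseph and Bhatnagar (2018) and Kimura and Akimoto (2026) treat restricted classes of objectives. For arbitrary objectives and exponential families, Akimoto and Ollivier (2013) prove that the elite quantile improves, which does not identify its limit.

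This record suggests that a model must reflect the structure of the objective. We show that, with exact expectations on a finite space, it need not. Call a model *universal* if the projected iteration converges to the optimum of every injective objective from almost every initial distribution. On $M\ge5$ points, the least dimension of a universal model is

$$4\quad\text{for the CE weighting},\qquad M-1\quad\text{for every admissible weighting with } w'(1)>0 .$$

The second case includes the smooth weighting used by Lin and Marcus, at any fixed value of its parameter. We also characterize the universal models for CE among those in strong general position. We know of no earlier guarantee for the unmodified projected iteration that covers all objectives with fewer than $M-1$ parameters.

Section 2 states the problem, and Section 3 defines the weighting functions and the iteration. Section 4 proves the obstructions and then the convergence theorem. Section 5 applies it to moment models and to the sampled algorithm.

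## 2 PROBLEM

Let $\mathcal X$ have $M\ge2$ elements. We seek
$$x^*\in\arg\max_{x\in\mathcal X}H(x).$$

**Assumption 1** $H$ is injective.

Only the ranking of solutions is used, so any objective is covered once its ties are broken in a fixed order.

A *model* is a map $T:\mathcal X\to\mathbb R^d$ such that $V=\operatorname{span}(1,T_1,\dots,T_d)$ has dimension $d+1$. It is *saturated* if $d=M-1$. Its marginal polytope is $P=\operatorname{conv}T(\mathcal X)$, with interior $P^\circ$. A *face* is the zero set in $\mathcal X$ of a nonnegative function in $V$. For a positive function $\nu$ on $\mathcal X$, let $\mathcal E_\nu$ be the family of distributions
$$p_\theta(x)\propto\nu(x)e^{\theta\cdot T(x)},\qquad\theta\in\mathbb R^d .$$
We write $E_p$ for expectation, $\Sigma_p$ for the covariance of $T$, and $\delta_x$ for a point mass.

We use the following standard facts (Barndorff-Nielsen 1978). The map $\theta\mapsto E_{p_\theta}T$ is an analytic diffeomorphism onto $P^\circ$, with derivative $\Sigma_{p_\theta}$. The map $p\mapsto E_pT$ is a homeomorphism from the closure $\overline{\mathcal E}_\nu$ onto $P$. Every member of $\overline{\mathcal E}_\nu$ has a face as its support. The maximum likelihood projection $\Pi q$ of a distribution $q$ is the member of $\overline{\mathcal E}_\nu$ with the same mean of $T$ as $q$.

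**Definition 1** A model is

- *neighborly* (that is, 2-neighborly) if every set of one or two points is a face;
- *inscribed* if $T^\top\Gamma T\in V$ for some nonzero positive semidefinite matrix $\Gamma$;
- *quadratic* if $V$ contains $u,v,u^2,uv,v^2$ for some $u,v$ with $1,u,v$ linearly independent;
- in *general position* if every nonzero function in $V$ has at most $d$ zeros;
- in *strong general position* if any two level sets of a nonconstant function in $V$ together contain at most $d+1$ points.

Strong general position implies general position. In general position, any $d+1$ of the vectors $T(x)$ are affinely independent. Subsets of proper faces are then faces, and
$$\Pi q=q\quad\text{whenever } q \text{ is supported on a proper face.}\tag{1}$$

A quadratic model is inscribed, since $u^2\in V$. In general position it is also neighborly. Indeed, some nonzero $\ell\in\operatorname{span}(1,u,v)$ vanishes at two given points, and the zero set of $\ell^2$ is a proper face containing them. For neighborly polytopes and their role in exponential families, see Gale (1963) and Kahle (2010).

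We often *center at* a point $y$: we translate $T$ so that $T(y)=0$, scale $\nu$ so that $\nu(y)=1$, and put $Y=\mathcal X\setminus\{y\}$. A function in $V$ that vanishes at $y$ is then called *linear* and is identified with its coefficient vector in $\mathbb R^d$.

## 3 PROBABILITY WEIGHTING FUNCTIONS

**Assumption 2** The weighting function $w:[0,1]\to[0,1]$ is *admissible*: it is nondecreasing, concave and Lipschitz, has $w(0)=0$ and $w(1)=1$, and is not the identity.

The optimal-seeking functions of Lin and Marcus are the strictly concave ones. Cumulative weighting sends a distribution $p$ to
$$Wp(x)=w\big(p\{H\ge H(x)\}\big)-w\big(p\{H>H(x)\}\big),$$
and their evolution equation is $\dot p=Wp-p$. With exact expectations, the weighting and projection steps of their algorithm give
$$p_{k+1}=\Pi Wp_k,\qquad p_0\in\mathcal E_\nu.\tag{2}$$
We write $\mu_k=E_{p_k}T$, and $p_k=p_{\theta_k}$ while $p_k\in\mathcal E_\nu$.

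The *CE weighting* with elite fraction $\rho\in(0,1)$ is
$$w_\rho(t)=\min(t/\rho,1).$$
It keeps exactly the best fraction $\rho$ of the mass, splitting the atom at the threshold. This is the large-sample limit of keeping the best $\lceil\rho N\rceil$ of $N$ samples. Smoothing the mean $\mu_k$ with step $h<1$ replaces $w(t)$ by $(1-h)t+hw(t)$, whose slope at 1 is positive.

**Definition 2** A model is *universal for $w$* if, for Lebesgue-almost every positive distribution $p_0$, iteration (2) with $\nu=p_0$ satisfies $p_k\to\delta_{x^*}$ for every injective $H$.

A saturated model is always universal, because then $p_{k+1}(x^*)=w(p_k(x^*))$.

## 4 DISCRETE SOLUTION SPACE WITH PROJECTION

### 4.1 Obstructions

**Theorem 3** Suppose that a model is universal for $w$.

1) The model is neighborly.

2) If $w'(1)>0$, the model is saturated.

3) If $w=w_\rho$, the model is inscribed.

*Proof.* Every $\delta_x$ must lie in $\overline{\mathcal E}_\nu$, so every singleton is a face. In each part we assume the conclusion false and find a nonempty open set of pairs $(\nu,\theta_0)$ that fail on one objective. The corresponding distributions $p_0$ form an open set, which contradicts universality.

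Put $\omega=w'(1)<1$. If $x^*$ is ranked first and $y$ second, concavity gives, as $p(y)\to1$,
$$Wp(x^*)\le w'(0)p(x^*),\qquad \omega p(x)\le Wp(x)\le(\omega+o(1))p(x)\quad(x\ne x^*,y).\tag{3}$$
The estimates below are locally uniform in $\nu$.

*Part 1.* Suppose $\{y,x^*\}$ is not a face. Rank as above and center at $y$. Then $T(x^*)$ does not span an extreme ray of the cone generated by $T(Y)$. Hence $T(x^*)=\sum_{x\in Y\setminus\{x^*\}}\lambda_xT(x)$ with $\lambda_x\ge0$. Since $T(x^*)$ is a vertex of $P$, we have $\sum\lambda_x>1$.

The function $\log[p(x)/(p(y)\nu(x))]$ is linear for $p\in\mathcal E_\nu$. Therefore $p(x^*)=O(p(Y)^{\sum\lambda_x})$ as $p(Y)\to0$. For a linear $g$ that is positive on $Y$, (3) gives $E_{Wp}g\le(\omega+o(1))E_pg$. All starts near $\delta_y$ thus converge to $\delta_y$.

*Part 2.* If the model is not saturated, choose $y$ whose indicator is not in $V$, and center at $y$. Let $g$ be a vertex of the polyhedron of linear functions that are at least 1 on $Y$. Put $F=\{g=1\}$. Then $T(F)$ spans $\mathbb R^d$. Also $F\ne Y$, since otherwise $1-g$ is the indicator of $y$. Rank some $x^*\in Y\setminus F$ first and $y$ second. Let $\mathcal C$ be the cone generated by $T(F)$.

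We claim that, for some $\gamma>0$, every $p\in\mathcal E_\nu$ with $E_pT\in\mathcal C$ and small $\varepsilon=E_pg$ satisfies
$$p(Y\setminus F)=O(\varepsilon^{1+\gamma}).\tag{4}$$
Write $E_pT=\sum_F\lambda_xT(x)$ with $\lambda\ge0$, and put $\lambda=0$ off $F$. Then $p-\lambda$ is a linear dependency among $T(Y)$. Every dependency is a sum of at most $M$ dependencies of minimal support whose nonzero entries agree with it in sign (Rockafellar 1969). Up to scale, only finitely many have minimal support.

For $x\in Y\setminus F$, one summand $b=b^+-b^-$ has $b(x)\ge p(x)/M$. On the support of $b^+$ we have $p\ge b\ge cp(x)$ for a constant $c>0$. The support of $b^-$ lies in $F$. Applying $g$ to the dependency gives $\|b^-\|_1\ge(1+\gamma)\|b^+\|_1$. Applying $\log[p/(p(y)\nu)]$ gives
$$\|b^+\|_1\log(c'p(x))\le\|b^-\|_1\log(C\varepsilon).$$
This proves (4).

Choose $\omega_1\in(\omega,1)$ with $\omega_1^{1+\gamma}<\omega$, and put $\varepsilon_k=g\cdot\mu_k$. While $\mu_k\in\mathcal C$ and $\varepsilon_k$ is small, (3) and (4) give, for each inward facet normal $n$ of $\mathcal C$,
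$$\varepsilon_{k+1}\le\omega_1\varepsilon_k,\qquad n\cdot\mu_{k+1}\ge\omega\,n\cdot\mu_k-C\varepsilon_k^{1+\gamma}.$$
Summation gives $\omega^{-k}n\cdot\mu_k\ge n\cdot\mu_0-C'\varepsilon_0^{1+\gamma}$. The right side is positive for all $n$ when $\mu_0$ is a small multiple of an interior vector of $\mathcal C$, and this is an open condition. By induction $\mu_k$ stays in $\mathcal C$ and tends to 0, so $p_k\to\delta_y$.

*Part 3.* Suppose the model is not inscribed. The space of matrices $\sum_x\zeta(x)T(x)T(x)^\top$ with $\zeta\perp V$ is then orthogonal to no nonzero positive semidefinite matrix. By separation it contains a negative definite one. No point indicator lies in $V$, since an indicator is its own square. We may therefore perturb this $\zeta$ within $V^\perp$ to have no zero entry.

Choose $y$ with $\zeta(y)<0$. Rank $B=\{\zeta>0\}$ above $y$, and $y$ above the rest. For small $\varepsilon>0$, put $p=\varepsilon\rho\zeta/(1-\rho)$ on $B$, put $p=-\varepsilon\zeta$ on the points below $y$, and give $y$ the remaining mass. Then $Wp-p=\varepsilon\zeta$, so $p$ is a fixed point of (2) in $\mathcal E_p$. The iteration is smooth near $p$. Its derivative in $\theta$ is $\Sigma_p^{-1}\Sigma_{Wp}$, as computed in (7) below. Since $0\preceq\Sigma_{Wp}\prec\Sigma_p$, the eigenvalues lie in $[0,1)$. This attracting fixed point persists under small changes of $\nu$. □

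### 4.2 Trajectories That Fail

The following is in force through Theorem 9.

**Assumption 4** The model is neighborly and in general position, and $w=w_\rho$.

A trajectory *fails* if $p_k\ne\delta_{x^*}$ for all $k$. We will show that it must then approach a saddle point. The hard case is collapse onto a suboptimal point, where $\theta_k$ diverges and the saddle appears only after rescaling.

Put $B_y=\{H>H(y)\}$. The *threshold* of $p$ is the unique $y$ with $p(B_y)<\rho\le p(B_y)+p(y)$. Center at this $y$ and write $B=B_y$. Iteration (2) sends the mean $\mu$ of $p\in\mathcal E_\nu$ to
$$G_y(\mu)=\rho^{-1}\sum_{x\in B}p(x)T(x).\tag{5}$$
This formula defines an analytic map on all of $P^\circ$. For $A\subset Y$ put $Z_A(\theta)=\sum_{x\in A}\nu(x)e^{\theta\cdot T(x)}$. Then
$$G_y(\mu)-\mu=p(y)\nabla\Phi(\theta),\qquad \Phi=\rho^{-1}Z_B-Z_Y.\tag{6}$$
At a fixed point $p$ for which $Wp$ equals $p/\rho$ on $B$ and vanishes on $Y\setminus B$, differentiation gives
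$$\partial G_y/\partial\theta=\Sigma_p+p(y)\nabla^2\Phi=\Sigma_{Wp}.\tag{7}$$

**Definition 3** A *pattern* at $y$ is a pair of disjoint nonempty sets $S,F\subset Y$ with the following property. The linear functions that are constant on $S$ and constant on $F$ are exactly the multiples of one function $g$, with $g=1$ on $F$ and $g=\kappa>1$ on $S$. Its *potential* is
$$\Lambda(\phi)=\log Z_S(\phi)-\kappa\log Z_F(\phi),\qquad\phi\in g^\perp\subset\mathbb R^d .$$

Let $a$ and $c$ be the distributions proportional to $\nu e^{\phi\cdot T}$ on $S$ and on $F$. On $g^\perp$ we have
$$\nabla\Lambda=E_aT-\kappa E_cT,\qquad\nabla^2\Lambda=\Sigma_a-\kappa\Sigma_c,\qquad\Sigma_a+\Sigma_c\succ0.\tag{8}$$

**Definition 4** The function $\nu$ is *regular* if, for every $y$, every nonempty $B\subset Y$ and every pattern at $y$, each critical point of $\Phi$ and of $\Lambda$ is isolated and has a Hessian with a positive eigenvalue.

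We will use the fact that a bounded sequence whose increments tend to zero has a connected set of limit points. It therefore converges if that set is countable. The monotonicity step in the next proof is a form of the quantile argument of Akimoto and Ollivier (2013).

**Lemma 5** Let $\nu$ be regular. A failing trajectory stays in $\mathcal E_\nu$. Its thresholds never get worse and eventually equal some $y\ne x^*$. Moreover, either

1) $\theta_k$ converges to a critical point of $\Phi$; or

2) $p_k\to\delta_y$, and $p_k(B)\le\rho\,p_k(Y)$ for all large $k$.

*Proof.* Suppose that the trajectory leaves $\mathcal E_\nu$. At the first such step it is supported on a proper face and gives $x^*$ positive mass. By (1), that mass then evolves by $t\mapsto w_\rho(t)$ and reaches 1. So a failing trajectory stays in $\mathcal E_\nu$, and its threshold is never $x^*$.

Let $y$ be the threshold of $p_k$. Put $\alpha_k=(\rho-p_k(B))/p_k(y)\in(0,1]$ and $f=1_B+\alpha_k1_{\{y\}}$, so that $Wp_k=fp_k/\rho$. Since $\log(p_{k+1}/p_k)\in V$, Jensen's inequality and moment matching give
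$$\log\frac{E_{p_{k+1}}f}{\rho}=\log E_{Wp_k}\frac{p_{k+1}}{p_k}\ge E_{Wp_k}\log\frac{p_{k+1}}{p_k}=\mathrm{KL}(p_{k+1}\|p_k).$$
Thus $p_{k+1}(B\cup\{y\})\ge\rho$, and the threshold does not get worse. Once it is constant, the same inequality gives
$$(\alpha_k-\alpha_{k+1})p_{k+1}(y)\ge\rho\,\mathrm{KL}(p_{k+1}\|p_k).$$
Hence $\alpha_k$ decreases, the divergences are summable, and $p_{k+1}-p_k\to0$.

Every limit point $p$ is fixed by the continuous map $\Pi W$. If $p\in\mathcal E_\nu$, it gives a critical point of $\Phi$ by (6). Otherwise $Wp=p$ by (1). The mass $t$ of the best point in its support then satisfies $w_\rho(t)=t$, so $p$ is a point mass. The inequalities $p(B)\le\rho\le p(B)+p(y)$ force $p=\delta_y$.

The limit set is thus countable, and $p_k$ converges. If the limit is $\delta_y$, then $\alpha_k$ decreases to $\rho$, and $\alpha_k\ge\rho$ is the stated inequality. □

**Lemma 6** In case 2 of Lemma 5, there is a pattern with $S\subset B$, $g>1$ on $Y\setminus F$ and $g>\kappa$ on $B\setminus S$, such that
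$$\theta_k=\phi_k-\tau_kg,$$
where $\tau_k\to\infty$ and $\phi_k\in g^\perp$ converges to a critical point of $\Lambda$.

*Proof.* Take $k$ large, and put
$$a_k=p_k(\cdot\mid B),\quad c_k=p_k(\cdot\mid Y),\quad t_k=-\log Z_B(\theta_k),\quad s_k=-\log Z_Y(\theta_k).$$
Then $t_k\ge s_k\to\infty$. Equation (5) reads
$$E_{a_k}T=\psi_kE_{c_{k+1}}T,\qquad\psi_k=\rho\,\frac{p_{k+1}(y)}{p_k(y)}\,e^{t_k-s_{k+1}}.\tag{9}$$
Testing (9) with a linear function positive on $Y$ bounds $\psi_k$ away from 0 and $\infty$. Hence $s_{k+1}=t_k+O(1)$.

*Step 1: the rate of collapse.* Let $\kappa_k=t_k/s_k\ge1$, and let $g_k$ be the linear function $-\theta_k/s_k$. Then
$$g_k=1-s_k^{-1}\log(c_k/\nu)\ \text{ on }Y,\qquad g_k=\kappa_k-s_k^{-1}\log(a_k/\nu)\ \text{ on }B.\tag{10}$$
Up to errors $O(1/s_k)$, it follows that
$$g_k\ge1\text{ on }Y,\qquad E_{c_k}g_k=1,\qquad g_k\ge\kappa_k\text{ on }B,\qquad E_{a_k}g_k=\kappa_k.\tag{11}$$
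Testing (9) with $g_k$ and with $g_{k+1}$ gives
$$\psi_k\le\kappa_k+O(1/s_k),\qquad\kappa_{k+1}\le\psi_k+O(1/s_{k+1}).\tag{12}$$

In particular $\liminf\psi_k\ge1$. Suppose that $\psi_k\to1$, $a_k\to a$ and $c_{k+1}\to c$ along a subsequence. By (9) and (11), $g_{k+1}\to1$ on the union $A$ of the supports of $a$ and $c$. Restrictions of linear functions to $A$ form a closed subspace, so some linear function equals 1 on $A$. General position gives $|A|\le d$ and makes $T(A)$ linearly independent. Then $E_aT=E_cT$ forces $a=c$, which contradicts $c(B)\le\rho<1=a(B)$.

So $\liminf\psi_k>1$, and $\liminf\kappa_k>1$ by (12). Since $s_{k+1}=\kappa_ks_k+O(1)$, the sequence $s_k$ grows geometrically. The errors in (12) are therefore summable, and $\psi_k$ and $\kappa_k$ converge to a common limit $\kappa>1$.

*Step 2: the direction of collapse.* Take any subsequence along which $a_k\to a$ and $c_{k+1}\to c$. For both $j=k$ and $j=k+1$, (9) and (11) give $E_{a_k}g_j\to\kappa$ and $E_{c_{k+1}}g_j\to1$. By the lower bounds in (11), $g_j\to\kappa$ on $\operatorname{supp}a$ and $g_j\to1$ on $\operatorname{supp}c$. These supports are therefore disjoint, and $E_aT=\kappa E_cT$ is a nontrivial dependency. By general position,
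$$T(\operatorname{supp}a\cup\operatorname{supp}c)\ \text{ spans }\mathbb R^d.\tag{13}$$
Along the subsequence, $g_k$ and $g_{k+1}$ thus converge to the same linear function, which is determined by the two supports. So the whole sequence $g_k$ is bounded, has finitely many limit points, and has increments tending to zero. It converges to some $g$.

We have $g\ge1$ on $Y$ and $g\ge\kappa$ on $B$. Put $F=\{g=1\}$ and $S=B\cap\{g=\kappa\}$. Suppose a linear $h$ has constant values $h_S,h_F$ on these sets. The dependency gives $h_S=\kappa h_F$, and (13) gives $h=h_Fg$. Thus $(S,F)$ is a pattern.

*Step 3: a second monotone quantity.* By (10), $c_k(Y\setminus F)$ and $a_k(B\setminus S)$ are $O(e^{-\gamma s_k})$ for some $\gamma>0$. Testing (9) with $g$ gives $\psi_k=\kappa+O(e^{-\gamma s_k})$. Since $s_{k+1}=O(s_k)$, the two inequalities (12) now show that
$$J_k=t_k-\kappa s_k=s_k(\kappa_k-\kappa)$$
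is bounded. Finally, testing (9) with $\theta_{k+1}-\theta_k$ gives the identity
$$\mathrm{KL}(a_k\|a_{k+1})+\psi_k\mathrm{KL}(c_{k+1}\|c_k)=\psi_k(s_{k+1}-s_k)-(t_{k+1}-t_k).$$
The right side is $J_k-J_{k+1}+O(s_ke^{-\gamma s_k})$. Both divergences are therefore summable, and the increments of $a_k$, $c_k$ and $J_k$ tend to zero.

*Step 4: convergence.* The linear function $\chi_k=\theta_k+s_kg$ satisfies
$$\chi_k=\log(c_k/\nu)\text{ on }F,\qquad\chi_k=\log(a_k/\nu)-J_k\text{ on }S.\tag{14}$$
Along a subsequence as in Step 2, we now also have $c_k\to c$. So $\chi_k$ is bounded along it, by (13) and (14). Every subsequence has such a further subsequence, so the whole sequence is bounded. By (14), $c_k$ and $a_k$ are then bounded away from zero on $F$ and $S$ respectively. It follows that $\chi_{k+1}-\chi_k\to0$.

Let $\phi_k$ be the orthogonal projection of $\chi_k$ on $g^\perp$. Then $\theta_k=\phi_k-\tau_kg$ with $\tau_k=s_k+O(1)$. By (8) and (9), each limit point of $\phi_k$ is critical for $\Lambda$. These points are isolated, so $\phi_k$ converges. □

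### 4.3 Failure Is Rare

That saddle points attract only a null set is a familiar principle (see Lee et al. 2016). Its usual form needs a smooth invertible iteration. Ours can lose rank, and its derivative can blow up during collapse. The next two lemmas handle these difficulties. The first adapts the classical invariant cone argument.

**Lemma 7** Let $K,R$ be $C^1$ maps from a neighborhood of $\xi_*\in\mathbb R^d$ to $\mathbb R^d$. Suppose that $K'(\xi_*)$ and $R'(\xi_*)$ are symmetric and positive semidefinite, that their sum is positive definite, and that $R'(\xi_*)-K'(\xi_*)$ has a positive eigenvalue. Then, for some neighborhood $O$ of $\xi_*$, the starting points of infinite sequences in $O$ satisfying $K(\xi_{k+1})=R(\xi_k)$ form a null set.

*Proof.* By a simultaneous congruence, assume $R'(\xi_*)=\operatorname{diag}(r_i)$ and $K'(\xi_*)=\operatorname{diag}(1-r_i)$ with $r_i\in[0,1]$. Call $i$ unstable if $r_i>1/2$. Such indices exist, and all satisfy $r_i\ge1/2+\eta$ for some $\eta\in(0,1/2]$. Use the maximum norm. On a small ball $O$, the difference $h_k$ of two such sequences satisfies
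$$|K'(\xi_*)h_{k+1}-R'(\xi_*)h_k|\le\tfrac\eta4(|h_k|+|h_{k+1}|).$$

Suppose that $|h_k|>0$ is attained at an unstable index. That coordinate gives $(1+\eta)|h_k|\le(1-\eta)|h_{k+1}|$. Each index $j$ that is not unstable then satisfies
$$|h_{k+1,j}|\le|h_k|+\eta|h_{k+1}|\le\Big(\frac{1-\eta}{1+\eta}+\eta\Big)|h_{k+1}|<|h_{k+1}|.$$
So $|h_{k+1}|$ is again attained at an unstable index. By induction the differences grow geometrically, which is impossible in $O$. The starting points therefore lie on a Lipschitz graph over the remaining coordinates. □

Let $L_y$ be the affine hull of $T(B_y\cup\{y\})$. It contains the image of $G_y$. Null sets in an affine space refer to its own Lebesgue measure.

**Lemma 8** Suppose that $L_y$ meets $P^\circ$, and let $L\supset L_y$ be an affine space. If $A$ is null in $L_y$, then $L\cap G_y^{-1}(A)$ is null in $L$.

*Proof.* The map $G_y$ is analytic on the convex set $L\cap P^\circ$. It suffices to find one point where its derivative along $L$ is onto $L_y$. It is then a submersion almost everywhere, and the claim follows from Fubini's theorem.

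Center at $y$, take $\mu\in L_y\cap P^\circ$, and let $p\in\mathcal E_\nu$ have mean $\mu$. With $\mu'=G_y(\mu)$,
$$G_y'(\mu)=(Q-\mu'\mu^\top)\Sigma_p^{-1},\qquad Q=\rho^{-1}\sum_{x\in B}p(x)T(x)T(x)^\top .$$
The first factor vanishes on $L_y^\perp$. The compressions of $Q$ and $\Sigma_p^{-1}$ to $L_y$ are positive definite. So the derivative is invertible on $L_y$ unless $\mu^\top Q^{-1}\mu'=1$.

The vector $Q^{-1}\mu'$ is the $p$-weighted least squares solution in $L_y$ of the system $h\cdot T(x)=1$, $x\in B$. By Cramer's rule and the Cauchy–Binet formula, it is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle 1990). It is therefore bounded independently of $p$. Taking $\mu$ close to 0 completes the proof. □

**Theorem 9** Under Assumption 4, let $\nu$ be regular. For almost every $\theta_0\in\mathbb R^d$ and every injective $H$, iteration (2) reaches $\delta_{x^*}$ in finitely many steps.

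*Proof.* There are finitely many rankings, so fix $H$. For an open set $O\subset P^\circ$, let $I_y(O)$ be the set of points whose entire forward orbit under $G_y$ lies in $O$. Call $O$ *thin* for $y$ if $I_y(O)$ is null in $\mathbb R^d$. We first show that the means of a failing trajectory eventually stay in a thin set.

In case 1 of Lemma 5, apply Lemma 7 at the limit, with $K(\theta)=E_{p_\theta}T$ and $R=G_y\circ K$. Its hypotheses follow from (7) and regularity.

In case 2, take the pattern of Lemma 6 and the limit $\phi_*$ of $\phi_k$. Use coordinates $\xi=(\phi,\varepsilon)$ with $\theta=\phi-g/\varepsilon$. The trajectory converges to $\xi_*=(\phi_*,0)$, and
$$\mu=e^{-1/\varepsilon}m_1(\xi),\qquad G_y(\mu)=e^{-\kappa/\varepsilon}m_2(\xi).$$
Here $m_1,m_2$ depend on $\varepsilon$ only through terms $e^{-\gamma/\varepsilon}$ with $\gamma>0$. Setting these terms to zero for $\varepsilon\le0$ extends both maps smoothly, with $m_1(\phi,0)=\nabla Z_F(\phi)$ and $m_2(\phi,0)=\rho^{-1}\nabla Z_S(\phi)$.

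Let $\pi$ be the orthogonal projection on $g^\perp$. Apply the map $\mu\mapsto\big(\pi\mu/(g\cdot\mu),\,-1/\log(g\cdot\mu)\big)$ to both sides of $\mu_{k+1}=G_y(\mu_k)$. This gives $K(\xi_{k+1})=R(\xi_k)$, where
$$K=\Big(\frac{\pi m_1}{g\cdot m_1},\ \frac{\varepsilon}{1-\varepsilon\log(g\cdot m_1)}\Big),\qquad R=\Big(\frac{\pi m_2}{g\cdot m_2},\ \frac{\varepsilon}{\kappa-\varepsilon\log(g\cdot m_2)}\Big).$$
Both maps are smooth near $\xi_*$. On $g^\perp\times\mathbb R$ their derivatives there are
$$K'(\xi_*)=\operatorname{diag}(\Sigma_c,1),\qquad R'(\xi_*)=\kappa^{-1}\operatorname{diag}(\Sigma_a,1).$$
By (8) and regularity, Lemma 7 applies. The part of its neighborhood with $\varepsilon>0$ corresponds to a thin set.

We need only one thin set for each critical point, hence countably many. For each of them, $A=G_y(I_y(O))$ is null in $L_y$. To see this, note that $O\cap G_y^{-1}(A)=I_y(O)$ is null. Near a point where $G_y:O\to L_y$ is a submersion, it is a coordinate projection. By Fubini's theorem, $A$ is null near the image of that point. The remaining values are null by Sard's theorem.

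Every failing trajectory thus has $\mu_{k+1}\in A$ for some $k$ and one of these sets $A\subset L_{y_k}$, where $y_0,\dots,y_k$ are its thresholds. By Lemma 5, $\mathbb R^d\supset L_{y_0}\supset\dots\supset L_{y_k}$, and all these spaces meet $P^\circ$. Repeated use of Lemma 8 confines $\mu_0$ to a null set. There are countably many choices of $k$, the thresholds and $A$. □

We now drop Assumption 4 and state the main result. Its proof shows that squares in $V$ force critical points to be saddles. Malagò et al. (2011) give a related saddle property for expected objectives under binary models.

**Theorem 10** Let $\rho\in(0,1)$.

1) Every quadratic model in general position is universal for $w_\rho$.

2) A model in strong general position is universal for $w_\rho$ if and only if it is neighborly and inscribed.

For these universal models, almost every $p_0$ reaches $\delta_{x^*}$ in finitely many steps.

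*Proof.* Necessity in part 2 is Theorem 3. In both sufficiency claims, the model is inscribed and satisfies Assumption 4. We show that almost every $\nu$ is regular. We use parametric transversality: if 0 is a regular value of a smooth map of parameters and variables, then it is a regular value for almost every fixed parameter (Guillemin and Pollack 1974).

The derivative of $\nabla\Phi$ with respect to $\log\nu(x)$, $x\in Y$, is a nonzero multiple of $T(x)$. These vectors span $\mathbb R^d$. The corresponding derivatives of $\nabla\Lambda$ are $a(x)(T(x)-E_aT)$ for $x\in S$ and $-\kappa c(x)(T(x)-E_cT)$ for $x\in F$. These span $g^\perp$, by (8). So for almost every $\nu$, all critical points of the finitely many functions $\Phi$ and $\Lambda$ have nonsingular Hessians and are isolated. It remains to find a positive eigenvalue.

*Critical points of $\Phi$.* Put $\zeta=(\rho^{-1}1_B-1)\nu e^{\theta\cdot T}$ on $Y$. Then $\sum\zeta T=0$ and $\nabla^2\Phi=\sum\zeta TT^\top$. Being inscribed is unaffected by centering, so $T^\top\Gamma T$ is linear. Hence $\operatorname{tr}(\Gamma\nabla^2\Phi)=0$, and the Hessian is not negative definite. Being nonsingular, it has a positive eigenvalue.

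*Critical points of $\Lambda$ in part 1.* Choose a nonzero $\ell\in\operatorname{span}(1,u,v)$ with $\ell(y)=0$ and $E_c\ell=0$. Both $\ell$ and $\ell^2$ are linear. So $E_aT=\kappa E_cT$ gives $E_a\ell=0$ and $E_a\ell^2=\kappa E_c\ell^2$. The Hessian form therefore vanishes on the projection of $\ell$ to $g^\perp$. This projection is nonzero because $E_cg=1$. A nonsingular form that vanishes on a nonzero vector is indefinite.

*Critical points of $\Lambda$ in part 2.* Here the argument works for every $\nu$. Strong general position gives $|S|+|F|\le d+1$. Since $T(S\cup F)$ spans $\mathbb R^d$, the dependency $E_aT=\kappa E_cT$ determines $a$ and $c$. So there is at most one critical point.

If $S=\{x\}$, a nonnegative linear function vanishing exactly on $\{x,y\}$ contradicts this dependency. Hence $|F|\le d-1$, and some nonzero linear $h$ vanishes on $F$. It is not a multiple of $g$, so it is not constant on $S$. The Hessian form at its projection is $\operatorname{Var}_ah>0$.

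Finally, let $\mathcal F\subset\mathbb R^{\mathcal X}$ be the Borel set of $f$ for which the start $p_0\propto e^f$ fails on some objective. By Theorem 9, for almost every $f$ the set $\{\theta:f+\theta\cdot T\in\mathcal F\}$ is null. By Fubini's theorem some translate of $\mathcal F$ is null, and hence so is $\mathcal F$. □

## 5 EXAMPLES: MOMENT MODELS AND THE SAMPLED ALGORITHM

**Corollary 11** Let $\mathcal X=\{1,\dots,M\}$ with $M\ge5$.

1) The model $T(x)=(x,x^2,x^3,x^4)$ is universal for every $w_\rho$.

2) No model with $d\le3$ is universal for any admissible $w$.

3) If $w$ is admissible and $w'(1)>0$, a model is universal exactly when $d=M-1$.

*Proof.* A nonzero quartic has at most four zeros, and we may take $u=x$, $v=x^2$. So Theorem 10 gives part 1. By Radon's theorem, any five points in $\mathbb R^3$ split into two sets whose convex hulls meet. The smaller set has at most two points and is not a face. Parts 2 and 3 now follow from Theorem 3 and the remark after Definition 2. □

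The numbering of the solutions is arbitrary, so this covers tours and bit strings. Moreover, any model with $d+5\le M$ becomes universal for $w_\rho$ after we append these four statistics and perturb the original ones arbitrarily little. Indeed, on any $d+5$ points, the determinant that tests general position is a nonzero polynomial in the perturbation.

Definition 2 uses a generic $\nu$. When the solutions are generic points of Euclidean space, we can instead take $\nu\equiv1$ and randomize only the $d$ initial parameters. The case $n=2$ below is the discrete counterpart of full-covariance Gaussian CE: it matches the mean and covariance.

**Theorem 12** Let $\mathcal X=\{z_1,\dots,z_M\}\subset\mathbb R^m$, let $V$ consist of the polynomials of degree at most $n$, and let $\nu\equiv1$. Assume $n\ge4$ if $m=1$, $n\ge2$ if $m\ge2$, and $M>\binom{m+2n-1}{m}$. Fix $\rho\in(0,1)$. For almost every configuration of the points and almost every $\theta_0$, iteration (2) with $w_\rho$ reaches $\delta_{x^*}$ in finitely many steps for every injective $H$.

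*Proof.* For almost every configuration, no nonzero polynomial of degree at most $2n-1$ vanishes at $M-1$ of the points. These configurations form an open set, and on it the model is quadratic.

To test strong general position, split $d+2$ points into two nonempty groups, each with a base point. We need the $d$ differences $T(z)-T(\text{base point})$ to be independent. The monomial map $T$ does not send $\mathbb R^m$ into an affine hyperplane, so the points can be chosen successively to achieve this. The determinant is thus a nonzero polynomial, and strong general position holds almost everywhere.

By Theorem 9 and the proof of Theorem 10, it remains to make the critical points of each $\Phi$ nondegenerate. Apply transversality with the configuration as parameter. View $\theta$ and a vector $h$ as polynomials vanishing at $y$. If $h$ is orthogonal to the derivatives of $\nabla\Phi$ with respect to all points of $Y$, then $\nabla h+h\nabla\theta$ vanishes on $Y$. Its degree is at most $2n-1$, so it vanishes identically. Then $he^\theta$ is constant, and $h(y)=0$ gives $h=0$. Those derivatives therefore span $\mathbb R^d$. □

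We return to Algorithm 1 of Lin and Marcus, with the quantile held fixed and the sample sizes prescribed. Start from $f_{-1}=f_0=p_0$. At step $k$, draw $N_k$ independent samples from
$$(1-\lambda)\big((1-\beta)f_{k-1}+\beta f_k\big)+\lambda U,$$
where $U$ is uniform. Apply cumulative weighting with $w_k$ to their empirical distribution $\hat f_k$, and project to obtain $f_{k+1}$.

**Corollary 13** Let $p_0$ be a start from which (2) with $w_\rho$ reaches $\delta_{x^*}$ for every injective $H$, as in Theorem 10 or 12. For each $\varepsilon>0$ there is $\eta>0$ with the following property. If
$$\lambda\le\eta,\qquad 1-\beta\le\eta,\qquad N_k\ge\eta^{-1}\log(k+2),\qquad\eta\ge\|w_k-w_\rho\|_\infty\to0,$$
then for every injective $H$ we have $f_k\to\delta_{x^*}$ with probability at least $1-\varepsilon$.

*Proof.* There are finitely many rankings, so (2) succeeds on all of them by a common step $k_0$. Fix a small $r\in(0,(1-\rho)/2)$. For small $\eta$, Hoeffding's inequality and a union bound give $\|\hat f_k-f_k\|_1\le r$ for all $k$, with probability at least $1-\varepsilon$. On this event, uniform continuity of $\Pi$ and $W$ gives $f_{k_0}(x^*)>(1+\rho)/2$, provided $r$ and $\eta$ are small enough.

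Whenever $f_k(x^*)>(1+\rho)/2$, we have $\hat f_k(x^*)>\rho$. The weighted distribution then gives $x^*$ mass at least $1-\|w_k-w_\rho\|_\infty$. By continuity of $\Pi$ at $\delta_{x^*}$, the inequality persists and $f_k\to\delta_{x^*}$. □

The weighting of the CWO_U algorithm has derivative proportional to $(1+e^{\sigma(10t-1)})^{-1}$ and tends uniformly to $w_{0.1}$ as $\sigma\to\infty$. Corollary 13 therefore covers the schedule $\sigma_k=\Delta(k+1)$ when $\Delta$ is large enough for the given start. By Theorem 3, no fixed $\sigma$ works for almost all starts and all objectives in a nonsaturated model.

## 6 CONCLUSION

On a finite space with exact expectations, the cost of projection depends sharply on the weighting. If the worst outcomes keep a positive weight, only the saturated model converges on every objective from almost every start. If the weighting is a truncation, four parameters are necessary and sufficient for all $M\ge5$. The iteration then concentrates on the optimum in finite time, which was the goal that Lin and Marcus set for their evolution.

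These results concern convergence and not efficiency. We give no bound on the number of steps or samples, and no black-box method solves all objectives with high probability using $o(M)$ evaluations. Two cases remain open: weightings with $w'(1)=0$ other than truncations, and neighborly models that are not in general position, such as the unperturbed pairwise model on bit strings.
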